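# Necessary and sufficient conditions for weak, strong and complete consistency in equispaced nonparametric regression with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equispaced regression over a Hölder ball, with centered errors whose $r$th moments are bounded for some $r>1$. We find exactly which pairs of dominating coefficients $g_U,g_L$ allow consistent estimation at interior points. Weak consistency is possible if and only if the smaller coefficient is subexponential, and complete consistency if and only if the larger one is. Strong consistency is decided by a series involving both. We also characterize the regularly varying rates attainable in each sense. The negative results hold for all estimators. The positive results are attained by one truncated Priestley–Chao estimator, which uses the smoothness and moment parameters but not the dominating coefficients.

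**MSC:** 62G08; 62G20; 60F15

**Keywords:** Strong consistency; Complete consistency; Optimal rate; Priestley–Chao estimator; Widely orthant dependent

## 1 Introduction

We study the fixed design regression model
$$Y_{ni}=f(i/n)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$
where $f$ is an unknown function on $[0,1]$ and $\varepsilon_1,\varepsilon_2,\dots$ is a single sequence of centered errors. For this design, the Priestley–Chao (P–C) estimator with kernel $K$ and bandwidth $h_n$ is
$$f_n(x)=\frac1{nh_n}\sum_{i=1}^nY_{ni}K\Big(\frac{x-i/n}{h_n}\Big).$$

Its consistency has been proved under successively weaker assumptions. Independent errors were treated by Priestley and Chao [1] and Benedetti [2], negatively associated errors by Yang and Wang [3], and extended negatively dependent errors by Wu et al. [4]. All these structures fall under the following notion of Wang et al. [5].

**Definition 1.1** The sequence $\{\varepsilon_i\}$ is widely orthant dependent (WOD), with dominating coefficients $g_U(n),g_L(n)\ge1$, if for all $n$ and all real $y_1,\dots,y_n$,
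$$P\Big(\bigcap_{i\le n}\{\varepsilon_i>y_i\}\Big)\le g_U(n)\prod_{i\le n}P(\varepsilon_i>y_i),\qquad P\Big(\bigcap_{i\le n}\{\varepsilon_i\le y_i\}\Big)\le g_L(n)\prod_{i\le n}P(\varepsilon_i\le y_i).$$

The inequalities pass to subfamilies, so we take both sequences to be nondecreasing. We allow the value $\infty$, meaning that the inequality is not imposed. The case $g_U=g_L=1$ is negative orthant dependence (NOD).

Regression with WOD errors was studied by Shen [6] and Wang et al. [7], and general weighted sums by Chen and Sung [8]. The closest work to ours is that of He [9], who allowed general designs and $\max\{g_U(n),g_L(n)\}=O(e^{(\log n)^\beta})$. That paper gives strong and complete consistency of the P–C estimator under moment conditions that do not involve the coefficients. For Lipschitz $f$ its rates approach $n^{-1/3}$.

These results give sufficient conditions, and they restrict both coefficients. Tail bounds under the upper inequality alone appear in Chen et al. [10]. The theory of optimal rates, from Stone [11] to the heavy-tailed and contaminated models of Li and Neykov [12], starts from independent samples. None of these works says how large the coefficients can be, or whether both must be restricted.

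We answer both questions for model (1), Hölder functions, and errors with bounded $r$th moments. Put
$$a_n=\log\min\{g_U(n),g_L(n)\},\qquad b_n=\log\max\{g_U(n),g_L(n)\}.$$
Weak consistency depends only on $a_n$, complete consistency only on $b_n$, and strong consistency on both. In particular, one orthant inequality can suffice for strong consistency, although the rate then changes. For example, take Lipschitz functions and bounded variances, with $g_U(n)=e^{(\log n)^\beta}$, $\beta\ge 0$, and no restriction on $g_L$. Then the almost sure rate $\{(\log n)^\theta/n\}^{1/4}$ is attainable exactly when $\theta>\beta+1$, and no estimator is completely consistent.

The main new tools are a two-sided maximal inequality that needs only one orthant inequality (Lemma 3.2) and a matching construction of errors (Lemma 3.4). Several other ingredients are known:

- The bandwidth rule is Lepskii's [13], with the roles of bias and noise exchanged, and the truncation is standard for heavy tails [14].
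- Averaging over random subsets was used for concentration bounds in [15].
- Sampling without replacement is a basic example of negative dependence [16].
- Mixtures of bumps are a classical source of lower bounds [17]. Lower bounds for one fixed function were studied in [18].

Below, $C$ and $c$ are positive constants that may change from line to line, and $\mathbb D=\{2,4,8,\dots\}$. Probability spaces are complete. Section 2 states the results, Sect. 3 contains the lemmas, and Sect. 4 completes the proofs.

## 2 Main results

Fix $\alpha,L,M>0$ and $1<r\le\infty$. Put $\rho=r/(r-1)$ if $r<2$ and $\rho=2$ otherwise. Fix a compact interval $\Gamma\subset(0,1)$ and an interior point $x_0$ of $\Gamma$. With $q=\lceil\alpha\rceil-1$, let $\|f\|_\alpha$ be $\sum_{j\le q}\|f^{(j)}\|_\infty$ plus the Hölder seminorm of $f^{(q)}$ of order $\alpha-q$. We use the following assumptions.

- $(A_1)$ $\|f\|_\alpha\le L$.
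- $(A_2)$ The errors satisfy Definition 1.1 with the given $g_U,g_L$, and $E\varepsilon_i=0$, $\|\varepsilon_i\|_{L^r}\le M$ for all $i$. They need not be identically distributed.
- $(A_3)$ $K$ is Lipschitz and vanishes outside $[-1,1]$, $\int K=1$, and $\int u^jK(u)\,du=0$ for integers $1\le j<\alpha$.
- $(A_4)$ The positive sequence $t_n$ is regularly varying and tends to zero.

An *estimator* is a sequence of Borel functions $F_n(x;Y_{n1},\dots,Y_{nn})$. Its loss $\Delta_n$ is either *pointwise*, $|F_n(x_0)-f(x_0)|$, or *uniform*, $\sup_\Gamma|F_n-f|$.

The estimator is *weakly*, *strongly* or *completely consistent* if $\Delta_n\to0$ in probability, almost surely or completely. It has *weak rate* $t_n$ if $\Delta_n=O_P(t_n)$, *strong rate* $t_n$ if $\Delta_n=O(t_n)$ a.s., and *complete rate* $t_n$ if $\sum_nP(\Delta_n>Ct_n)<\infty$ for some $C$. Each property is required for every $f$ and every error sequence satisfying $(A_1)$ and $(A_2)$. The constants may depend on both.

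We now define our estimator. Let $\psi_T(y)=\max\{-T,\min\{y,T\}\}$ and
$$f_{n,t}(x)=\frac1{nh}\sum_{i=1}^n\psi_T(Y_{ni})K\Big(\frac{x-i/n}{h}\Big),\qquad h=t^{1/\alpha},\quad T=t^{1-\rho}.$$
Choose $t_*\le1/2$ so that $T\ge2L$ and $2h\le\operatorname{dist}(\Gamma,\{0,1\})$ for $0<t\le t_*$. Let $\mathcal T_n$ be the set of $t=2^{-j}\le t_*$ with $nt^{\rho+1/\alpha}\ge1$. For $x\in\Gamma$, let $\hat t(x)$ be the least $t\in\mathcal T_n$ such that
$$|f_{n,t}(x)-f_{n,s}(x)|\le2C_0s\quad\text{for all }s\in\mathcal T_n,\ s\ge t, \tag{2}$$
where $C_0$ is the constant of Lemma 3.3. Set $\hat f_n(x)=f_{n,\hat t(x)}(x)$, or $\hat f_n=0$ if $\mathcal T_n$ is empty.

*Remark 2.1* The estimator $\hat f_n$ depends only on $\alpha,L,r,M,K,\Gamma$. The estimators in our negative results may also use $g_U$ and $g_L$.

**Theorem 2.1** *Under $(A_1)$–$(A_3)$, the following hold for either loss.*

*(i) A weakly consistent estimator exists if and only if $a_n=o(n)$.*

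*(ii) A strongly consistent estimator exists if and only if*
$$\sum_{N\in\mathbb D:\ b_N>\delta N}\sqrt{a_N/N}<\infty\quad\text{for every }\delta>0. \tag{3}$$

*(iii) A completely consistent estimator exists if and only if $b_n=o(n)$.*

*Whenever one of these conditions holds, $\hat f_n$ has the corresponding property.*

*Remark 2.2* The criteria do not involve $r$ or $\alpha$. They coincide when $g_U=g_L$, so their difference is lost if both coefficients are replaced by their maximum. If $b_n\ge n$ and $a_n\asymp n/(\log n)^\theta$, weak consistency is possible exactly when $\theta>0$, and strong consistency exactly when $\theta>2$.

For the rates, put
$$I_n=nt_n^{\rho+1/\alpha},\qquad H_n=nt_n^{\rho+2/\alpha}.$$
An *allocation* is a family $(\sigma_N)_{N\in\mathbb D}$ of nonnegative real numbers with $\sum_{N'\le N}\sigma_{N'}\le a_N$ for every $N\in\mathbb D$.

**Theorem 2.2** *Under $(A_1)$–$(A_4)$, there is an estimator with*

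*(i) weak rate $t_n$ in pointwise loss if and only if $1+a_n=O(I_n)$;*

*(ii) weak rate $t_n$ in uniform loss if and only if*
$$\min\Big\{\frac{b_n+\log n}{I_n},\ \frac{1+a_n}{H_n}\Big\}=O(1);$$

*(iii) strong rate $t_n$, in either loss, if and only if there is a constant $C$ such that every allocation satisfies*
$$\sum_{N\in\mathbb D:\ b_N+\log N>CI_N}\Big(\frac1{H_N}+\sqrt{\frac{\sigma_N}{H_N}}\Big)<\infty; \tag{4}$$

*(iv) complete rate $t_n$, in either loss, if and only if $b_n+\log n=O(I_n)$.*

*Whenever one of these conditions holds, $\hat f_n$ has the corresponding rate.*

*Remark 2.3* Let $\alpha=1$, $r=2$ and $b_n=O((\log n)^\beta)$. Part (iv) gives the complete rate $\{(\log n)^{\max\{\beta,1\}}/n\}^{1/3}$. To approach $n^{-1/3}$ completely, [9] uses moments of order greater than five, though for the untruncated estimator and more general designs.

**Corollary 2.1** *Assume $(A_1)$–$(A_4)$, with $a_n\asymp(\log n)^\beta$ for some $\beta\ge0$ and $b_n\ge n$. Then:*

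- *the best weak pointwise rate is $\{(\log n)^\beta/n\}^{\alpha/(\rho\alpha+1)}$;*
- *the best weak uniform rate is $\{(\log n)^\beta/n\}^{\alpha/(\rho\alpha+2)}$;*
- *the strong rate $\{(\log n)^\theta/n\}^{\alpha/(\rho\alpha+2)}$ is attainable if and only if $\theta>\beta+1$;*
- *no estimator is completely consistent.*

*Remark 2.4* As $n$ grows, the observations near $x_0$ move along the error sequence in (1). This is why the strong pointwise rate has the exponent of the uniform rate.

The same arguments settle the strong law of large numbers for bounded variables.

**Corollary 2.2** *Every uniformly bounded centered sequence with dominating coefficients $g_U,g_L$ satisfies $n^{-1}\sum_{i\le n}\varepsilon_i\to0$ a.s. if and only if (3) holds.*

## 3 Preliminary lemmas

We say that a finite family of bounded centered variables $(\xi_i)$ has *level* $A\in[0,\infty]$ if
$$E\exp\Big(\sum\lambda_i\xi_i\Big)\le\exp\Big(A+\sum\lambda_i^2E\xi_i^2\Big)$$
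for all constants $\lambda_i\ge0$ with $\lambda_i|\xi_i|\le1$ a.s. The first lemma is standard; see [5, 6].

**Lemma 3.1** *Let $\xi_i$ be a bounded, centered, nondecreasing function of $\varepsilon_i$, $i\le n$. Then $(\xi_i)$ has level $\log g_U(n)$ and $(-\xi_i)$ has level $\log g_L(n)$. For any family of level $A$, if $|\xi_i|\le B$, $0\le v_i\le1$, $\sum v_i^2E\xi_i^2\le V$ and $0<zB\le V$, then*
$$P\Big(\sum v_i\xi_i\ge z\Big)\le\exp\{A-z^2/(4V)\}. \tag{5}$$

*Proof* By taking limits, the upper orthant inequality extends to the events $\{e^{\lambda_i\xi_i}>y_i\}$. Integration over $y_i>0$ gives $E\prod e^{\lambda_i\xi_i}\le g_U(n)\prod Ee^{\lambda_i\xi_i}$. Now use $e^u\le1+u+u^2$ for $|u|\le1$. The lower inequality is treated in the same way. Markov's inequality with $\lambda_i=v_iz/(2V)$ gives (5). □

The next lemma controls both tails from this one-sided information. It also shows that the level is shared among disjoint groups of variables.

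**Lemma 3.2** *Let $\Lambda_1,\Lambda_2,\dots$ be disjoint finite sets. Suppose that the variables $\xi_i$, $i\in\Lambda_1\cup\dots\cup\Lambda_l$, have level $A_l$ for each $l$. Assume that $|\xi_i|\le B_k$ on $\Lambda_k$, $\sum_{\Lambda_k}E\xi_i^2\le V_k$, and $0<z_kB_k\le V_k$. Partition each $\Lambda_k$ into cells, and let $S_{kj}$ be the sums over these cells. Then there are $\sigma_k\ge0$ with $\sigma_1+\dots+\sigma_l\le A_l$ for all $l$ and*
$$P_k:=P\Big(\max_j|S_{kj}|\ge z_k\Big)\le18\Big(\frac{V_k}{z_k^2}+\frac{\sqrt{\sigma_kV_k}}{z_k}\Big).$$

*Proof* Put $\lambda_k=P_kz_k/(18V_k)$ if $P_k\ge18V_k/z_k^2$, and $\lambda_k=0$ otherwise. Put $\sigma_k=\lambda_k^2V_k$. The displayed bound holds by definition, so it remains to bound $\sum\sigma_k$.

The product $\prod_{k\le l}\prod_j(1+e^{\lambda_kS_{kj}})/2$ is the average of $\exp(\sum\lambda_kS_{kj})$ over all subcollections of cells. Since $\lambda_kB_k\le1$, its expectation is at most $\exp(A_l+\sum_{k\le l}\sigma_k)$. We have $\log\{(1+e^u)/2\}=u/2+\log\cosh(u/2)$ and $ES_{kj}=0$. Jensen's inequality therefore gives
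$$\sum_{k\le l}\sum_jE\log\cosh(\lambda_kS_{kj}/2)\le A_l+\sum_{k\le l}\sigma_k.$$
If $\lambda_k>0$, then $\lambda_kz_k\ge1$. By convexity, $\log\cosh(u/2)\ge u/9$ for $u\ge1$. Thus the $k$th term on the left is at least $P_k\lambda_kz_k/9=2\sigma_k$, and $\sum_{k\le l}\sigma_k\le A_l$ follows. □

**Lemma 3.3** *Assume $(A_1)$–$(A_3)$. There are constants $C_0,C,c$, depending only on $\alpha,L,r,M,K,\Gamma$, with the following property. Let $N\ge2$, $0<t\le t_*$, $I=Nt^{\rho+1/\alpha}\ge1$ and $H=Nt^{\rho+2/\alpha}$. Let $\Omega(N,t)$ be the event that $|f_{n,t}(x)-f(x)|>C_0t$ for some $x\in\Gamma$ and some $n\in(N/2,N]$. Then*
$$P(|f_{N,t}(x_0)-f(x_0)|>C_0t)\le C\big(I^{-1}+\sqrt{a_N/I}\big), \tag{6}$$
$$P(\Omega(N,t))\le CN^3e^{b_N-cI}, \tag{7}$$
$$P(\Omega(N,t))\le CN^3e^{a_N-cI}+C\big(H^{-1}+\sqrt{a_N/H}\big). \tag{8}$$
*If such a $t$ is chosen for each $N$ in a subset of $\mathbb D$, there is an allocation for which (8) holds on that subset with $\sqrt{\sigma_N/H}$ in place of $\sqrt{a_N/H}$.*

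*Proof* Let $w_i=(nh)^{-1}K((x-i/n)/h)$ and $m=\lceil Nh\rceil$. We have $nh\ge It^{-\rho}/2\ge1/t$, so $|w_i|\le C/m$ and $\sum|w_i|\le C$. Comparison of the sum with an integral, followed by Taylor's formula, gives
$$\Big|\sum w_if(i/n)-f(x)\Big|\le C\{(nh)^{-1}+n^{-\min\{\alpha,1\}}+h^\alpha\}\le Ct.$$
Since $\|f\|_\infty\le T/2$,
$$|\psi_T(Y_{ni})-f(i/n)-\psi_T(\varepsilon_i)|\le T\mathbf 1(|\varepsilon_i|>T/2).$$

Let $(\zeta_i)$ be any of the three families $\psi_T(\varepsilon_i)$, $T\mathbf 1(\varepsilon_i>T/2)$ and $-T\mathbf 1(\varepsilon_i<-T/2)$. These are nondecreasing functions of the errors. With $r'=\min\{r,2\}$, we have $T^{1-r'}=t$. Hence $|E\zeta_i|\le Ct$ and $E\zeta_i^2\le C_1tT$ for some $C_1\ge2$. Put $\xi_i=\zeta_i-E\zeta_i$, so that $|\xi_i|\le2T$. We obtain
$$|f_{n,t}(x)-f(x)|\le C_2\Big(t+\frac1m\max\Big|\sum_iv_i\xi_i\Big|\Big). \tag{9}$$
The maximum is over the three families and the two vectors $v_i=K^{\pm}((x-i/n)/h)/\|K\|_\infty$, where $K^\pm$ are the positive and negative parts of $K$.

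Moving $x$ by at most $N^{-2}$ changes these sums by at most $CmT/(N^2h)\le Cmt$. After enlarging $C_2$, we may therefore compute $v$ at the nearest point of a grid in $\Gamma$. Then at most $CN^3$ vectors $v$ serve all $x$ and $n$. Set $C_0=5C_2$.

Each $v$ is supported on at most $2m+1$ consecutive indices. Take $z=mt$, $B=2T$ and $V=3C_1mtT$, so that $z^2/V\ge cI$. Both $(\xi_i)$ and $(-\xi_i)$ have level $b_N$, and (5) gives (7).

After a common change of sign, all three families have level $a_N$. Lemma 3.2, applied to $(v_i\xi_i)$ with one set and one cell, gives (6).

For (8), let $d=\operatorname{dist}(\Gamma,\{0,1\})$. All supports lie in $\Lambda_N=\{i:dN/4\le i\le N\}$. Divide $\Lambda_N$ into consecutive cells of length $m$, the last possibly shorter, with sums $S_j$. The support of $v$ lies in a union $G$ of at most three cells. The identity
$$-\sum v_i\xi_i=\sum_G(1-v_i)\xi_i-\sum_G\xi_i$$
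shows that
$$\Big|\sum v_i\xi_i\Big|\le\max\Big\{\sum_Gv_i\xi_i,\ \sum_G(1-v_i)\xi_i\Big\}+3\max_j|S_j|.$$
By (5), the first maximum is below $mt$ for all our vectors, except with probability $CN^3e^{a_N-cI}$. For the second, apply Lemma 3.2 with $z=mt$ and $V=C_1NtT$. Here $V/z^2\le C_1/H$, and (8) follows from (9).

For the last assertion, divide $\mathbb D$ into a bounded number of classes so that, within each class, the sets $\Lambda_N$ are disjoint and the same coefficient is the smaller. Apply Lemma 3.2 to all scales of one class together, for each of the three families. Each application gives an allocation, which we extend by zero outside the class. The average of these allocations has the required property. □

We turn to the lower bounds. Multiplying the data by a constant, we may assume $M=9$, with $L>0$ arbitrary. Fix $\gamma\in(0,1]$ with $(1+\gamma)x_0\in\Gamma$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$.

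A *block* at scale $N$ consists of $J$ windows of indices
$$W_j=(N+(j-1)m,\ N+jm],\qquad1\le j\le J,$$
where $m$ is a multiple of four and $Jm\le\gamma N$. Write $\varphi_j(y)=\varphi((y-N)/m-j+1)$. The block has parameters $\pi,\eta\in(0,1/4]$, $R>0$ and $0\le p\le1/J$. Put
$$\tau=R\pi\eta,\qquad\kappa=m\pi\eta^2.$$

**Lemma 3.4** *In each case below there are centered random vectors $Z^0,\dots,Z^J$ on the block, each taking finitely many values, with $\|Z_i^j\|_{L^r}\le2R\pi^{1/r}$. The vectors $Z^1,\dots,Z^J$ are each NOD, and for all sets $\mathcal A_j$,*
$$P\Big(Z^0\in\bigcup_j\mathcal A_j\Big)\ge p\sum_{j=1}^J\Big\{P\big((Z_i^j+u_j(i))_i\in\mathcal A_j\big)-\frac14\Big\}. \tag{10}$$

*(a) Independent block. Suppose $e^{2\kappa}-1\le J/4$ and $p=1/J$. Here $u_j=-\tau\varphi_j$, and $Z^0$ has independent coordinates.*

*(b) Thinned block. Suppose $\pi m$ is an integer, $\kappa\ge1$ and $p\le1/2$. Here $u_j=\tau(p\sum_l\varphi_l-\varphi_j)$. The vector $Z^0$ has lower coefficient $e^{8\kappa}$ and upper coefficient $e^{4Jp^2\kappa}$. If $p\le1/(4\kappa)$, the upper coefficient can be taken to be one.*

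*Proof* We construct zero-one vectors $X^j$ with $EX_i^j\le\pi$ and set $Z^j=R(X^j-EX^j)$. This gives the moment bound. In both cases $u_j(i)=R(EX_i^j-EX_i^0)$, so that $Z_i^j+u_j(i)=R(X_i^j-EX_i^0)$.

(a) Take independent coordinates with $EX_i^0=\pi$ and $EX_i^j=\pi(1-\eta\varphi_j(i))$. Under the law of $X^0$, the likelihood ratios of $X^1,\dots,X^J$ are independent. Their second moments are at most $(1+\pi\eta^2/(1-\pi))^m\le e^{2\kappa}$. The uniform mixture of these laws is therefore within total variation $\frac12\sqrt{(e^{2\kappa}-1)/J}\le\frac14$ of the law of $X^0$. This proves (10).

(b) Let $X^*$ have exactly $\ell=\pi m$ ones in each window, placed uniformly and independently across windows. Obtain $X^j$ by *erasing* coordinate $i$, that is, setting it to zero, independently with probability $\eta\varphi_j(i)$. Let $X^0$ be the mixture giving weight $p$ to each $X^j$ and weight $1-Jp$ to $X^*$. Then (10) is immediate. Write $\eta_i=\eta\sum_l\varphi_l(i)$, so that $EX_i^0=\pi(1-p\eta_i)$.

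*Upper orthants.* Let $S$ be a set of indices with $k_j=|S\cap W_j|$. We may assume $k_j\le\ell$. Put $d_j=\prod_{i\in S\cap W_j}(1-\eta_i)$. Since $1-p\sum_j(1-d_j)\le\prod_j(1-p+pd_j)$,
$$P(X^0=1\text{ on }S)\le\prod_j\Big\{(1-p+pd_j)\prod_{k=0}^{k_j-1}\frac{\ell-k}{m-k}\Big\}.$$
Here $(\ell-k)/(m-k)\le\pi e^{-k/(2\ell)}$. Add the elements of $S\cap W_j$ one at a time. When $i$ is added to $k$ earlier elements, the factor $1-p+pd_j$ is multiplied by at most
$$1-p\eta_i(1-\eta)^k\le(1-p\eta_i)\exp(2p\eta\min\{1,k\eta\}).$$
Each window thus contributes at most
$$\sum_{k\ge1}\Big(2p\eta\min\{1,k\eta\}-\frac k{2\ell}\Big)_+$$
to the logarithm of the ratio to the product of the marginals. This sum vanishes if $p\le1/(4\kappa)$. It is always at most $\int_0^\infty(2p\eta-y/(2\ell))_+\,dy=4p^2\kappa$.

*Lower orthants.* The probability that $X^*$ vanishes at $k$ given indices of one window is at most
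$$(1-\pi)^k\exp\Big(-\frac{\pi k(k-1)}{2m}\Big)\le(1-\pi)^k\min\{1,e^{8\kappa-3\pi\eta k}\}. \tag{11}$$
The last step uses $1/(2m)\le\eta$ and $4\pi\eta k-\pi k^2/(2m)\le8\kappa$.

The first alternative in (11), together with $(\ell-k)/(m-k)\le\pi$, shows that $X^*$ is NOD. Conditioning on the independent erasures shows the same for $X^1,\dots,X^J$.

Next use the second alternative in window $j$, and average over the erasures. Each index of $S\cap W_j$ contributes at most
$$\eta+(1-\eta)(1-\pi)e^{-3\pi\eta}\le\eta+(1-\eta)(1-\pi)(1-2\pi\eta)\le1-\pi.$$
Hence $P(X^j=0\text{ on }S)\le e^{8\kappa}(1-\pi)^{|S|}$. This bound passes to the mixture $X^0$. Since $P(X_i^0=0)\ge1-\pi$, the lower coefficient is as claimed. □

Call the logarithms of the upper and lower coefficients of $Z^0$ the *first* and *second costs* of the block. Both are zero for an independent block. Replacing all $Z^j$ and $u_j$ by their negatives, which we call *reflecting* the block, exchanges the two coefficients and preserves (10).

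A *scheme* is a sequence of blocks with $R\pi^{1/r}\le4$, at scales $N_k\in\mathbb D$ with $N_{k+1}\ge2N_k/x_0$, whose first and second costs $\mu_k,\nu_k$ satisfy
$$\sum_{k'\le k}\mu_{k'}\le\frac{a_{N_k}}2,\qquad\sum_{k'\le k}\nu_{k'}\le\frac{b_{N_k}}2. \tag{12}$$
We reflect block $k$ when $g_U(N_k)>g_L(N_k)$.

Let $U_i$ be uniform on $[-1,1]$. For $\omega=(\omega_k)$ with $0\le\omega_k\le J_k$, define $\varepsilon_i=U_i+Z_i^{\omega_k}$ on block $k$, and $\varepsilon_i=U_i$ elsewhere. The blocks and the $U_i$ are all independent.

These errors satisfy $(A_2)$ for every $\omega$. Indeed, coefficients multiply over independent blocks, and conditioning on the $U_i$ shows that adding them preserves the coefficients. Consider the upper coefficient of the first $n$ errors. Unreflected blocks contribute at most $a_n/2$ to its logarithm. If $k$ is the last reflected block involved, reflected blocks contribute at most $b_{N_k}/2=\frac12\log g_U(N_k)$. The total is at most $\log g_U(n)$. The lower coefficient is handled in the same way.

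For pointwise loss, associate with window $j$ of block $k$ the sample sizes
$$\mathcal N_{kj}=\{n:\ 1/4\le(nx_0-N_k)/m_k-j+1\le3/4\}.$$
There are at least $m_k/2$ of them. For uniform loss, take $\mathcal N_{kj}=\{\lceil N_k/x_0\rceil\}$.

In either case, every $n\in\mathcal N_{kj}$ satisfies $(1+\gamma)N_k\le n\le2N_k/x_0$. Thus the first $n$ errors contain block $k$ and no part of a later block. For large $k$, the function $u_{kj}(n\,\cdot)$ has absolute value at least $\tau_k/2$ at $x_0$ in the pointwise case, and somewhere in $\Gamma$ in the uniform case.

**Lemma 3.5** *Fix a scheme, an estimator, a function $f$, and an $\omega$ with finitely many nonzero entries. For large $k$, choose nonempty sets $\mathcal N'_{kj}\subset\mathcal N_{kj}$. Under $(f,\omega)$, let $E_n=\{\Delta_n>\tau_k/4\}$ for $N_k<n\le2N_k/x_0$, and $E_n=\emptyset$ for other $n$. Suppose one of the following holds:*

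*(w) $P(E_n)\to0$, $\inf_kJ_kp_k>0$, and either the loss is uniform or all $J_k=1$;*

*(s) $P(E_n\text{ infinitely often})=0$ and $\sum_kJ_kp_k=\infty$;*

*(c) $\sum_nP(E_n)<\infty$, all $J_k=1$, and $\sum_kp_k|\mathcal N'_{k1}|=\infty$.*

*Then for arbitrarily large $k$ there are $j$ and $n\in\mathcal N'_{kj}$ with this property: after $\omega_k$ is replaced by $j$ and $f$ by $f+u_{kj}(n\,\cdot)$, the loss at time $n$ is at least $\tau_k/4$ with probability at least $1/2$.*

*Proof* Suppose the conclusion fails for all large $k$. Choose any $n_j\in\mathcal N'_{kj}$, $1\le j\le J_k$. In the $j$th modified model, with probability more than $1/2$, the estimate at time $n_j$ is within $\tau_k/4$ of the modified function. It is then more than $\tau_k/4$ away from $f$. The data at that time are those of $(f,\omega)$, with $Z^0$ in block $k$ replaced by $Z^j+u_{kj}$.

Let $\mathcal G_k$ be generated by all the $U_i$ and the first $k$ blocks, and put $E_k^*=\bigcup_jE_{n_j}\in\mathcal G_k$. Applying (10) conditionally on $\mathcal G_{k-1}$ gives
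$$P(E_k^*\mid\mathcal G_{k-1})\ge J_kp_kQ_k$$
for random variables with $0\le Q_k\le1$ and $EQ_k\ge1/4$. In particular, $P(E_k^*)\ge J_kp_k/4$.

This contradicts (w), where the $n_j$ coincide. It contradicts (c) after summation over $n_1\in\mathcal N'_{k1}$ and over $k$.

Under (s), the reverse Fatou lemma gives
$$E\limsup_{l\to\infty}\frac{\sum_{k\le l}J_kp_kQ_k}{\sum_{k\le l}J_kp_k}\ge\frac14.$$
Thus $\sum_kP(E_k^*\mid\mathcal G_{k-1})=\infty$ with positive probability. By Lévy's Borel–Cantelli lemma [19, Sect. 12.15], infinitely many $E_k^*$ occur almost surely on that event. This contradicts (s). □

The last lemma turns failures under changing models into failure under one model.

**Lemma 3.6** *Fix a scheme and an estimator. Suppose that $\|f_l\|_\alpha\le L$, $n_l\uparrow\infty$ and $d_l>0$, and that $P(\Delta_{n_l}\ge d_l)\ge1/2$ under $(f_l,\omega^l)$ for each $l\ge1$. Suppose also that $\omega^{l+1}_k=\omega^l_k$ whenever $N_k<n_l$, and*
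$$\|f_{l+1}-f_l\|_\alpha\le2^{-l-1}\min_{i\le l}\min\{d_i,1/n_i\}. \tag{13}$$
*Then there is one pair $(f,\omega)$, with $\|f\|_\alpha\le L$, under which $P(\Delta_{n_l}\ge d_l/2)\ge1/4$ for all $l$.*

*Proof* Let $f=\lim f_l$, and let $\omega$ be the coordinatewise limit of the $\omega^l$. Then $\|f-f_l\|_\infty\le\frac12\min\{d_l,1/n_l\}$. The first $n_l$ errors have the same law under $\omega$ and $\omega^l$. Because of the uniform summands $U_i$, the two laws of the data at time $n_l$ differ in total variation by at most $n_l\|f-f_l\|_\infty/2\le1/4$. The triangle inequality for the loss completes the proof. □

## 4 Proofs of main results

We prove Theorem 2.2 first, since Theorem 2.1 uses it. By $(A_4)$, $t_n\asymp t_N$ when $n/N$ stays in a compact subset of $(0,\infty)$. The same holds for $I_n$ and $H_n$.

*Proof of Theorem 2.2: sufficiency* We first check that each of (ii)–(iv) implies
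$$a_N+\log N=O(I_N), \tag{14}$$
where $N\in\mathbb D$ in case (iii). This is clear where $b_N+\log N\le CI_N$. It also holds where $1+a_N\le CH_N$, because $H_N\le I_N$ for large $N$, and $H_N\ge1/C$ implies $I_N\ge cN^{1/(\rho\alpha+2)}$. This covers (ii) and (iv).

For (iii), let $\mathcal K$ be the set of summation in (4), and suppose it is infinite. Then $H_N\to\infty$ along $\mathcal K$. If $a_N>H_N$ infinitely often in $\mathcal K$, choose a subsequence of such $N$ along which $H_N$ at least doubles. Setting $\sigma_N=H_N/2$ there and zero elsewhere gives an allocation that violates (4). Hence $1+a_N\le2H_N$ for large $N\in\mathcal K$, and (14) follows.

Let $A\ge1$ be large, and let $s_N$ be the power of two in $[At_N,2At_N)$. In all four cases $I_N$ is bounded below, so $s_N\in\mathcal T_n$ for $N/2<n\le N$ and large $N$. Suppose that
$$|f_{n,s}(x)-f(x)|\le C_0s\quad\text{for all }s=2^js_N\le t_*,\ j\ge0. \tag{15}$$
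Then $s_N$ satisfies (2), so $\hat t(x)\le s_N$ and
$$|\hat f_n(x)-f(x)|\le3C_0s_N\le6C_0At_N.$$
It remains to bound the probability that (15) fails. For $t=2^js_N$, the quantities in Lemma 3.3 satisfy $I\ge4^jAI_N$ and $H\ge4^jAH_N$.

In case (i), take $n=N$ and sum (6) over $j$. The result is $O(A^{-1/2})$, which proves the weak rate.

In the other cases, (14) shows that the first terms of (8) sum over $j$ to $O(N^{-2})$ when $A$ is large. The bounds (7) also sum to $O(N^{-2})$ wherever $b_N+\log N\le CI_N$. This proves (iv). At the remaining $N$ in case (ii), the last terms of (8) sum to $O(A^{-1/2})$. This proves (ii).

In case (iii), the last assertion of Lemma 3.3 gives an allocation $\sigma^{(j)}$ for each $j$. Then $\sigma=\sum_{j\ge0}2^{-j-1}\sigma^{(j)}$ is an allocation, and $\sum_j2^{-j}(\sigma_N^{(j)})^{1/2}\le2\sigma_N^{1/2}$ by concavity. For large $N\in\mathbb D$, the probability that (15) fails for some $x\in\Gamma$ and $n\in(N/2,N]$ is therefore at most
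$$CN^{-2}+C\,\mathbf 1(N\in\mathcal K)\big(H_N^{-1}+\sqrt{\sigma_N/H_N}\big).$$
By (4) and the Borel–Cantelli lemma, $\hat f_n$ has strong rate $t_n$ in uniform loss. □

*Proof of Theorem 2.2: necessity* Suppose the relevant condition fails. We construct a scheme from successive finite groups of blocks, numbered $l=1,2,\dots$. Each group is placed at scales as large as needed.

*Step 1: parameters.* For a block of group $l$ at scale $N$, put
$$y=\max\{l^{\rho+2/\alpha}I_N,\ y_0\},$$
where $y_0=1/5$ for an independent block and $y_0=16$ for a thinned block. Define $\tau$ by $N(l\tau)^{1/\alpha}\tau^\rho=y$. Let $m$ be the least multiple of four with $m\ge N(l\tau)^{1/\alpha}$.

If $r\ge2$, take $\pi=1/4$ and $\eta=\tau$. If $r<2$, take $\eta=1/4$ and $\pi=\tau^\rho$, rounded up to a multiple of $1/m$ in a thinned block. Set $R=\tau/(\pi\eta)$. Then $R\pi^{1/r}\le4$.

For fixed $l$ and $N\to\infty$, we have $\tau\to0$, $m\to\infty$ and $m/N\to0$. Hence, for large $N$, we have $\pi,\eta\le1/4$, $y/16\le\kappa\le y/2$ and $J^*:=\lfloor\gamma N/m\rfloor\ge2$. The bumps have disjoint supports, so
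$$\tau\ge lt_N,\qquad\|u_j(n\,\cdot)\|_\alpha\le C\tau(N/m)^\alpha\le C/l\quad(N<n\le2N/x_0). \tag{16}$$

*Step 2: independent blocks.* If $\liminf I_n=0$, let each group be one independent block with $y=1/5$ and $J=p=1$. This gives a scheme for case (w) with pointwise loss.

If $\liminf I_n/\log n=0$, choose scales along which $I_N=o(\log N)$. For fixed $l$, we then have $e^{2\kappa}=N^{o(1)}$ and $J^*\ge N^c$. One independent block per group, with $J=J^*$ and $p=1/J$, gives a scheme for (w) with uniform loss and for (s). This also covers (iv), since a complete rate is a strong rate.

We may therefore assume that $\inf I_n>0$ in (i), and that $\log n=O(I_n)$ in (ii)–(iv).

*Step 3: thinned blocks.* Now $\kappa\asymp I_N$ and $\kappa/J^*\asymp H_N$, with constants depending on $l$. To obtain (12), it suffices that the partial sums of the two costs within group $l$ be at most $2^{-l-1}a_N$ and $2^{-l-1}b_N$. By monotonicity of $a_n$ and $b_n$, the subsequences below can be taken in $\mathbb D$.

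If (i) fails, then $a_N/I_N\to\infty$ along a subsequence. Take one block per group, with $J=1$ and $p=1/2$. Its costs are $O(I_N)=o(a_N)$. This is a scheme for (w).

If (ii) fails, then $b_N/I_N\to\infty$ and $(1+a_N)/H_N\to\infty$ along a subsequence. Take one block per group, with $J=J^*$ and $p=1/J$. The second cost is $o(b_N)$. The first cost is zero if $4\kappa/J\le1$. Otherwise it equals $4\kappa/J$, which exceeds one and is $o(1+a_N)$, hence is $o(a_N)$. This is a scheme for (w) with uniform loss.

If (iv) fails, then $b_N/I_N\to\infty$ along a subsequence. Take one block per group, with $J=1$ and $p=1/(4\kappa)$. The costs are zero and $o(b_N)$. Also $p|\mathcal N_{k1}|\ge m/(8\kappa)\ge1$. This is a scheme for (c).

If (iii) fails, then for every $C'$ there is an allocation $\sigma$ for which the terms of (4) have infinite sum over $\{N\in\mathbb D:b_N>C'I_N\}$. At these scales take $J=J^*$ and
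$$p=\min\Big\{\frac1J,\ \max\Big\{\frac1{4\kappa},\ \sqrt{\frac{2^{-l-1}\sigma_N}{4J\kappa}}\Big\}\Big\}.$$
The first cost is at most $2^{-l-1}\sigma_N$, as required. Moreover,
$$Jp\ge c_l\min\big\{1,\ H_N^{-1}+\sqrt{\sigma_N/H_N}\big\}.$$
Thus $\sum Jp=\infty$. The divergence persists in some residue class of $\log_2N$, with a modulus large enough to separate the scales. Let group $l$ consist of finitely many large scales from that class with $\sum Jp\ge1$.

We must still bound the second costs in this case. If $I_n$ has positive index of regular variation, their partial sums are at most $C_lI_N$ by geometric summation. Otherwise $H_n$ has negative index. Then $Jp=1$ at all large scales, so we use a single block and obtain the same bound. The constant $C_l$ does not depend on $C'$. Choosing $C'\ge2^{l+1}C_l$ gives a scheme for (s).

*Step 4: contradiction.* Suppose that an estimator has the rate in question. In (iii) and (iv) it suffices to consider pointwise loss. By (16), $\tau_k/t_{N_k}\to\infty$. Hence the relevant hypothesis of Lemma 3.5 holds, with $\mathcal N'_{kj}=\mathcal N_{kj}$, for every $f$ satisfying $(A_1)$ and every $\omega$ with finitely many nonzero entries.

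Start with $f=0$ and $\omega=0$. Apply Lemma 3.5 repeatedly, each time keeping the modified pair. By (16), we can choose each new block so late that the successive increments have norms at most $L/2,L/4,\dots$ and all the conditions of Lemma 3.6 hold. Here $d_l$ is one quarter of the amplitude $\tau$ of the $l$th chosen block.

Lemma 3.6 gives one admissible model with $P(\Delta_{n_l}\ge d_l/2)\ge1/4$ and $d_l/t_{n_l}\to\infty$. Thus $\Delta_n$ is not $O_P(t_n)$, which contradicts each of the three kinds of rate. □

*Proof of Theorem 2.1* For sufficiency, let $t_n=1/l$ on $N_l<n\le N_{l+1}$, where $N_l\in\mathbb D$ increases. This sequence is slowly varying. Put $s=\rho+2/\alpha$.

If $a_n=o(n)$, choose $N_l$ so that $1+a_n\le nl^{-s}$ for $n>N_l$, and use Theorem 2.2(ii). If $b_n=o(n)$, require $b_n+\log n\le nl^{-s}$ instead, and use Theorem 2.2(iv). Under (3), choose $N_l$ so that $\log N\le Nl^{-s}/2$ for $N>N_l$ and
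$$\sum_{N\in\mathbb D:\ N>N_l,\ b_N>Nl^{-s}/2}\Big(\frac{l^s}N+\sqrt{\frac{l^sa_N}N}\Big)\le2^{-l}.$$
Since $\sigma_N\le a_N$, condition (4) holds with $C=1$.

For necessity, suppose the relevant condition fails. In (ii) we may assume that every $a_N$ is finite, since otherwise (i) fails. There are then $\delta>0$ and scales $N_k\in\mathbb D$ with $b_{N_k}>\delta N_k$, such that also $a_{N_k}>\delta N_k$ in case (i), and $\sum_k\sqrt{a_{N_k}/N_k}=\infty$ in case (ii). By passing to one of finitely many subclasses, we may assume that $N_{k+1}\ge2N_k/x_0$ and that either all blocks or no blocks are reflected.

Let $w\le\min\{\gamma,\delta\}$ be a power of $1/2$, and discard the scales with $wN_k<64$. Use thinned blocks with
$$J=1,\qquad m=wN_k,\qquad\pi=\eta=\tfrac14,\qquad R=16c_0/(1-p_k),$$
where $0<c_0\le1/8$. Then $\kappa_k=wN_k/64$ and $\tau_k\ge c_0$. The second costs up to block $k$ sum to at most $wN_k/4\le b_{N_k}/2$. We choose $p_k$ as follows.

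- In (i), take $p_k=1/2$. The first costs sum to at most $wN_k/32\le a_{N_k}/2$.
- In (iii), take $p_k=1/(4\kappa_k)=16/(wN_k)$. The first costs vanish.
- In (ii), put $\sigma_1=a_{N_1}$ and $\sigma_k=a_{N_k}-a_{N_{k-1}}$ for $k\ge2$. Take $p_k=\min\{1/2,\sqrt{\sigma_k/N_k}\}$. The first cost is at most $\sigma_k/2$.

In case (ii) we have $\sum p_k=\infty$, because
$$\sum_k\sqrt{a_{N_k}/N_k}\le\sum_k\sum_{k'\le k}\sqrt{\sigma_{k'}/N_k}\le4\sum_k\sqrt{\sigma_k/N_k}.$$

In every case we obtain a scheme with uniformly bounded errors. With a fixed sign,
$$u_{k1}(nx)=f^{n/N_k}(x),\qquad\text{where }f^\theta(x)=\pm c_0\varphi\Big(\frac{\theta x-1}w\Big).$$
Let $\Theta=\{\theta:1/4<(\theta x_0-1)/w<3/4\}$. The map $\theta\mapsto f^\theta$ is continuous in $\|\cdot\|_\alpha$. Choose $c_0$ so small that $\|f^\theta\|_\alpha\le L$ on $\Theta$.

Suppose an estimator has the consistency property in question at $x_0$. For any nonempty open interval $\Theta'\subset\Theta$, the sets $\mathcal N'_{k1}=\{n:n/N_k\in\Theta'\}$ have at least $cN_k$ elements for large $k$. Lemma 3.5 therefore applies with $f=0$ and any $\omega$ with finitely many nonzero entries.

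Apply it repeatedly, always with $f=0$, but keeping the changes in $\omega$. The $l$th application produces a function $f_l=f^{\theta_l}$ with $\theta_l\in\Theta$. At the next application, take a block beyond the last sample size used, and take $\Theta'$ to be so small a neighborhood of $\theta_l$ that (13) holds with all $d_i=c_0/4$. Lemma 3.6 gives one admissible model with $P(\Delta_{n_l}\ge c_0/8)\ge1/4$ for all $l$. The estimator is then not even weakly consistent, a contradiction. □

*Proof of Corollary 2.1* The weak rates follow from Theorem 2.2(i) and (ii), and the last claim from Theorem 2.1(iii).

For the strong rate, all large $N=2^k$ occur in (4), and $H_N\asymp k^\theta$. By the Cauchy–Schwarz inequality, every allocation satisfies
$$\sum_{2^j\le k<2^{j+1}}\sqrt{\sigma_{2^k}k^{-\theta}}\le C2^{j(\beta+1-\theta)/2}.$$
Hence (4) holds if $\theta>\beta+1$.

Suppose $\theta\le\beta+1$. If $\beta=0$, then $\sum1/H_N=\infty$. If $\beta>0$, the allocation given by $\sigma_{2^k}=ck^{\beta-1}$ for large $k$ makes (4) diverge. □

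*Proof of Corollary 2.2* Assume (3), and normalize so that $|\varepsilon_i|\le1$. Fix $w=2^{-j}$. For large $N\in\mathbb D$, divide $\{1,\dots,N\}$ into $1/w$ cells of length $wN$. Consider the probability that some cell sum exceeds $w^2N$ in absolute value.

If $b_N\le w^4N/8$, this probability is at most $2w^{-1}e^{-w^4N/8}$ by (5). Otherwise it is at most $C_w(N^{-1}+\sqrt{a_N/N})$ by Lemma 3.2. These bounds are summable over $\mathbb D$. Thus, almost surely, $\max_{n\le N}|\sum_{i\le n}\varepsilon_i|\le2wN$ for all large $N\in\mathbb D$. Letting $w\to0$ gives the strong law.

If (3) fails, the proof of Theorem 2.1 gives a scheme with bounded errors and $\sum p_k=\infty$. Take $\omega=0$. On block $k$ we have $|\sum_iu_{k1}(i)|\ge c_0m_k/2$. The variables $U_i+Z_i^1$ are bounded and NOD, so their sum is $o_P(m_k)$ by (5). By (10), for large $k$, the sum of the errors over the block exceeds $c_0m_k/4$ in absolute value with probability at least $p_k/2$. These events are independent, so infinitely many occur almost surely. Since $m_k=wN_k$, the strong law fails. □

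## References

1. Priestley, M.B., Chao, M.T.: Non-parametric function fitting. J. R. Stat. Soc. B **34**, 385–392 (1972)
2. Benedetti, J.K.: On the nonparametric estimation of regression functions. J. R. Stat. Soc. B **39**, 248–253 (1977)
3. Yang, S.C., Wang, Y.B.: Strong consistency of regression function estimator for negatively associated samples. Acta Math. Appl. Sin. **22**, 522–530 (1999)
4. Wu, Y., Wang, X.J., Balakrishnan, N.: On the consistency of the P–C estimator in a nonparametric regression model. Stat. Pap. https://doi.org/10.1007/s00362-017-0966-9
5. Wang, K.Y., Wang, Y.B., Gao, Q.W.: Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate. Methodol. Comput. Appl. Probab. **15**, 109–124 (2013)
6. Shen, A.T.: Bernstein-type inequality for widely dependent sequence and its application to nonparametric regression models. Abstr. Appl. Anal. **2013**, 862602 (2013)
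7. Wang, X.J., Xu, C., Hu, T.-C., Volodin, A., Hu, S.H.: On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models. Test **23**, 607–629 (2014)
8. Chen, P., Sung, S.H.: Complete convergence for weighted sums of widely orthant-dependent random variables. J. Inequal. Appl. (2021). https://doi.org/10.1186/s13660-021-02574-2
9. He, Q.: Consistency of the Priestley–Chao estimator in nonparametric regression model with widely orthant dependent errors. J. Inequal. Appl. **2019**, 64 (2019)
10. Chen, L., Wang, K., Gao, M., Dong, Y.: Probability inequalities for sums of WUOD random variables and their applications. J. Math. Inequal. **13** (2019)
11. Stone, C.J.: Optimal global rates of convergence for nonparametric regression. Ann. Stat. **10**, 1040–1053 (1982)
12. Li, Y., Neykov, M.: Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744 (2026)
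13. Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)
14. Bubeck, S., Cesa-Bianchi, N., Lugosi, G.: Bandits with heavy tail. IEEE Trans. Inf. Theory **59**, 7711–7717 (2013)
15. Impagliazzo, R., Kabanets, V.: Constructive proofs of concentration bounds. In: APPROX/RANDOM 2010. Lecture Notes in Computer Science, vol. 6302, pp. 617–631. Springer (2010)
16. Joag-Dev, K., Proschan, F.: Negative association of random variables with applications. Ann. Stat. **11**, 286–295 (1983)
17. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
18. Antos, A., Györfi, L., Kohler, M.: Lower bounds on the rate of convergence of nonparametric regression estimates. J. Stat. Plan. Inference **83**, 91–100 (2000)
19. Williams, D.: Probability with Martingales. Cambridge University Press (1991)
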